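\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\indep}{\perp\!\!\!\perp}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\textbf{Two-Sided Measurement Error with Arbitrarily Dependent Errors: Identification and a Sharp Tail Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper studies the joint distribution of an outcome and a treatment that are each observed once, with additive error. Callaway, Li, Murtazashvili, and Tsyawo (2026) identify this distribution from two linear quantile regression (QR) models with bounded coefficients, provided that the two errors are independent of each other. We show that this independence condition can be removed with nothing put in its place. The errors may have any joint distribution on the plane, and the copula of the true variables may vary freely with the covariates. The QR coefficients may also be non-monotone and unbounded. If they grow no faster than $\big(\log\log\frac{4}{\tau(1-\tau)}\big)^p$ in the quantile index $\tau$, then the model is identified for $p\le2$, and it is not identified for any $p>2$. For given marginal distributions with Lipschitz quantile functions, we obtain a necessary and sufficient condition for identification of the copula. We also give a consistent estimator of transition matrices and rank-rank correlations that uses no model for the errors or the copula.
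\end{abstract}

\section{Introduction}

When two economic variables are both mismeasured, their errors are often related. A survey respondent who understates one amount may understate others. An error in spending on one good is, by construction, part of the error in total spending (Lewbel (1996), De Nadai and Lewbel (2016)). An error in hours worked enters a wage computed as earnings per hour with the opposite sign (Borjas (1980)). In work on intergenerational income mobility, parents and children may share reporting habits or exposure to transitory shocks. Dependence between the errors matters most when the target parameter is itself a measure of dependence, such as a transition matrix or a rank-rank correlation.

Callaway, Li, Murtazashvili, and Tsyawo (2026), henceforth CLMT, identify these parameters from a single measurement of each variable. They assume that the true outcome and the true treatment each follow a linear quantile regression (QR) model given correctly measured covariates. A theorem of Hausman, Liu, Luo, and Palmer (2021) then delivers the two conditional marginal distributions and the distribution of each error. Because the errors are assumed to be mutually independent, their joint distribution is known as well, and deconvolution gives the copula. This is Theorem 1 of CLMT.

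Without independence, the last step is unavailable. There are then two unknown copulas, one for the true variables and one for the errors, and the QR models restrict neither. Our main result is that both are nevertheless identified. We drop the independence of the errors and add no assumption. We also drop the requirements that the errors have smooth densities, exponential moments, and non-vanishing characteristic functions, and we weaken the conditions on the QR coefficients.

A simple case suggests why this is possible. Moving a small amount of covariance from the errors to the true variables changes the regression of the true treatment on the true outcome by a multiple of the score $f'/f$ of the outcome's conditional density. For a normal density this is harmless. For a density with bounded support, the score is unbounded or does not exist, so it cannot be part of the regression function of a bounded treatment. The proof has to exclude every other way of moving dependence too. We do this with a Liouville-type theorem for entire functions whose product with a moment generating function is dominated by that function's values on the real axis.

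We then determine how far the result extends. First, bounded coefficients are more than is needed. Identification holds when the true variables have tails of order $\exp(-e^{c\sqrt{y}})$, and it fails when $\sqrt y$ is replaced by any smaller power of $y$. Second, the QR models matter only because they prevent the conditional moment generating functions from having a common complex zero. For given marginals with Lipschitz quantile functions, the copula is identified if and only if at least one of the two variables has this property. The property can hold with a single binary covariate.

\subsubsection*{Related Work}

The closest paper is CLMT, whose model and target parameters we adopt. Su (2026) extends Hausman, Liu, Luo, and Palmer (2021) to an endogenous regressor, with only the outcome mismeasured. De Nadai and Lewbel (2016) allow correlated errors on both sides of a nonparametric model and identify conditional moments using an instrument, building on Schennach (2007). Li and Vuong (1998) use repeated measurements with independent errors. Kitagawa, Nybom, and Stuhler (2018) correct rank correlations through a small-variance approximation.

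Our treatment of the marginal distributions uses known ideas. Eliminating an unknown convolution factor by cross-multiplication, and then ruling out common zeros, is standard in blind channel identification (Xu, Liu, Tong, and Kailath (1995)). Gassiat, Le Corff, and Leh\'ericy (2022) combine a condition of this kind with Hadamard's factorization theorem to deconvolve a signal from unknown noise made of two independent blocks. Proposition \ref{prop:marg} adapts their argument, including their treatment of errors-in-variables regression, and our estimation criterion is modeled on theirs. Analytic continuation in the covariates is familiar from random coefficient models (Beran and Millar (1994)).

What is new, to our knowledge, is that conditions on the \emph{marginal} distributions alone identify the \emph{joint} distribution under arbitrarily dependent errors, together with the two sharpness results. Remark \ref{rem:gll} explains why this does not follow from the theorem of Gassiat, Le Corff, and Leh\'ericy (2022). Our proofs use the ridge property of moment generating functions (Linnik and Ostrovskii (1977)) and classical potential theory (Ransford (1995)).

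\subsubsection*{Organization of the paper}

Section \ref{sec:par} recalls the target parameters. Section \ref{sec:id} contains the identification results and shows that they are sharp. Section \ref{sec:est} gives a consistent estimator, and Section \ref{sec:conc} concludes. Proofs are collected in the appendices.

\section{Parameters of Interest}\label{sec:par}

\subsubsection*{Notation}

The true outcome is $Y^*$, the true treatment is $T^*$, and $X\in\R^K$ is observed without error. We write $\mu_x$ for the law of $(Y^*,T^*)$ given $X=x$, and $\mu_x^Y$ and $\mu_x^T$ for its marginals. The corresponding moment generating functions, at complex arguments, are
\[
L_x(z,w)=\E\big[e^{zY^*+wT^*}\mid X=x\big],\qquad M_x(z)=L_x(z,0),\qquad N_x(w)=L_x(0,w).
\]
``Almost every $x$'' refers to the law of $X$. In bounds, $C$ and $c$ are positive constants that may change from line to line.

\bigskip

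CLMT distinguish two groups of parameters. \textit{Conditional Distribution-type} parameters are features of $\F_{Y^*|T^*X}$, such as the poverty rate of children at a given level of parents' income. \textit{Copula-type} parameters are features of the copula $C_{Y^*T^*}$ of the unconditional distribution. Two examples are a cell of the transition matrix and the rank-rank correlation:
\begin{align*}
\theta_{TM}&=\frac{C_{Y^*T^*}(r_2,s_2)-C_{Y^*T^*}(r_1,s_2)-C_{Y^*T^*}(r_2,s_1)+C_{Y^*T^*}(r_1,s_1)}{s_2-s_1},\\
\rho_S&=12\int_0^1\!\!\int_0^1C_{Y^*T^*}(r,s)\,dr\,ds-3.
\end{align*}
Both groups are determined by $(\mu_x)$ and the law of $X$. Copula-type parameters do not change when constants are added to $Y^*$ and $T^*$. Whenever we speak of \emph{the} copula, the relevant marginals are understood to be continuous. Our results about $\mu_x$ do not need this.

\section{Identification}\label{sec:id}

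The researcher observes $(Y,T,X)$. We maintain the following assumption throughout.

\begin{assumption}[Measurement Error]\label{ass:me}
(i) $Y=Y^*+U_{Y^*}$ and $T=T^*+U_{T^*}$. (ii) $(U_{Y^*},U_{T^*})\indep(Y^*,T^*,X)$.
\end{assumption}

This is Assumption 1 of CLMT without its third part, $U_{Y^*}\indep U_{T^*}$. The law $\nu$ of the errors can be any probability measure on $\R^2$. For instance, the errors may be discrete, may have no mean, or may be functions of one another.

A \textit{structure} consists of a law for $X$, the conditional laws $(\mu_x)$, and $\nu$. Two structures are \textit{observationally equivalent} if they have the same law of $X$ and $\mu_x*\nu=\tilde\mu_x*\tilde\nu$ for almost every $x$. They are \textit{translates} if one is obtained from the other by adding a constant vector to $(Y^*,T^*)$ and subtracting it from the errors. Translates are always observationally equivalent. A location normalization, such as mean-zero errors, selects one of them.

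The next example shows the difficulty that dependent errors create.

\begin{example}[Normal Variables]\label{ex:normal}
Let $X_1\sim U[1,2]$ and $|a|<1$. Given $X_1$, let $(Y^*,T^*)$ be centered normal with variances $X_1^2$ and covariance $a$. Let the errors be centered normal with unit variances and covariance $-a$. Both true variables follow linear QR models with the strictly increasing slope $\Phi^{-1}(\tau)$. The distribution of the data does not depend on $a$, so even the sign of the dependence is not identified.
\end{example}

\subsection{Identifying Parameters of Interest}

For $j\in\{Y^*,T^*\}$, we make the following assumptions.

\begin{assumption}[Quantile Regression]\label{ass:qr}
$Y^*=X'\beta_{Y^*}(V_{Y^*})$ and $T^*=X'\beta_{T^*}(V_{T^*})$, where $\beta_j:(0,1)\to\R^K$ is measurable and $V_j\mid X\sim U(0,1)$.
\end{assumption}

\begin{assumption}[Heterogeneous Slope]\label{ass:het}
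There are $x_0,\Delta\in\R^K$ and $\tau_0\in[0,1]$, possibly depending on $j$, such that:

(i) the support of $X$ contains $x_0+\lambda\Delta$ for infinitely many $\lambda$ in a bounded interval;

(ii) $\beta_j(\tau)$ has a finite limit $\bar\beta_j$ as $\tau\to\tau_0$, and $\inf_{|\tau-\tau_0|\ge\eta}|\Delta'(\beta_j(\tau)-\bar\beta_j)|>0$ for every $\eta>0$.
\end{assumption}

\begin{assumption}[Growth with Exponent $p$]\label{ass:growth}
$\|\beta_j(\tau)\|\le C\,\ell(\tau)^p$ for all $\tau\in(0,1)$, where
\[
\ell(\tau)=\log\log\frac{4}{\tau(1-\tau)}>1 .
\]
\end{assumption}

Assumption \ref{ass:qr} is the model of CLMT. When $x'\beta_j(\tau)$ increases in $\tau$, it is the conditional quantile function, but we do not use this monotonicity. The joint law of $(V_{Y^*},V_{T^*})$ given $X=x$ may depend on $x$ in any way.

In the leading case of Assumption \ref{ass:het}, $\Delta$ selects one continuously distributed covariate. If $\beta_j$ is continuous on $[0,1]$, part (ii) then asks that the coefficient on this covariate take \emph{some} value exactly once. A strictly monotone coefficient has this property. So does a U-shaped one, or any coefficient with a unique maximum or minimum.

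Assumption \ref{ass:growth} with $p=0$ says that the coefficients are bounded. With $p=2$, it allows tail probabilities of order $\exp(-e^{c\sqrt y})$. CLMT's Assumption 3 requires bounded and smooth coefficients, and a continuous covariate with a strictly monotone coefficient. Every structure that they allow therefore satisfies Assumptions \ref{ass:me}--\ref{ass:growth} with $p=0$.

These assumptions enter through two properties. Call a real random variable $W$ \textit{thin} if
\[
\log\E[e^{sW}]\le C|s|\log^2|s|\qquad\text{for all real $s$ with }|s|\ge2 .
\]
Within a structure, we say that $Y^*$ is thin if this holds conditionally on $X=x$ for almost every $x$, with a constant that may depend on $x$. In that case $M_x$ is an entire function. We say that $Y^*$ is \textit{coprime} if these functions have no common zero, that is,
\[
\P\big(M_X(z)\neq0\big)>0\qquad\text{for every }z\in\CC .
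\]
The same terms apply to $T^*$, with $N_x$ in place of $M_x$. Our first result concerns the marginal distributions.

\begin{proposition}\label{prop:marg}
(a) Under Assumptions \ref{ass:qr}--\ref{ass:growth} with $p\le2$, $Y^*$ and $T^*$ are thin and coprime.

(b) Suppose that $Y^*$ and $T^*$ are thin and coprime in each of two observationally equivalent structures. Then, after one structure is replaced by a translate, $\mu_x^Y=\tilde\mu_x^Y$ and $\mu_x^T=\tilde\mu_x^T$ for almost every $x$.
\end{proposition}

The next theorem, our main result, extends this to the joint distribution.

\begin{theorem}\label{thm:main}
Any two observationally equivalent structures that satisfy Assumptions \ref{ass:me}--\ref{ass:growth} with $p\le2$ are translates. In particular, the copulas $C_{Y^*T^*|X}$ and $C_{Y^*T^*}$ are identified. If the errors have mean zero, then $\F_{Y^*T^*|X}$ and the joint distribution of $(U_{Y^*},U_{T^*})$ are identified.
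\end{theorem}

Appendix \ref{app:id} contains the proofs of all results in this section. Theorem \ref{thm:main} gives uniqueness in a class of structures that contains the class of CLMT, so it implies their Theorem 1. It also shows that mutual independence of the errors is an overidentifying restriction in their model.

\begin{remark}\label{rem:gll}
One could treat $(Y^*,T^*)$ as one block and $X$ as the other in the theorem of Gassiat, Le Corff, and Leh\'ericy (2022). Their hypothesis H2 would then require that the \emph{joint} transforms $L_x$ have no common zero in $\CC^2$. That is a restriction on the unknown copula, and our assumptions do not imply it. To see this, let $X_1\sim U[1,2]$ and $Y^*=X_1V$, with $V$ uniform. Given $X_1=x$, let $T^*=xV$ with probability $q(x)$ and $T^*=x(1-V)$ otherwise, the choice being independent of $V$. Assumptions \ref{ass:qr}--\ref{ass:growth} hold with $p=0$, and
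\[
L_x(i\pi,-i\pi)=q(x)+\big(1-q(x)\big)\frac{\sin\pi x}{\pi x}.
\]
Since $\sin\pi x\le0$ on $[1,2]$, we can choose $q$ so that this is zero for every $x$.
\end{remark}

\begin{remark}
The distribution of the errors may depend on some of the covariates. Let $Z$ be a subvector of $X$. Suppose that Assumptions \ref{ass:me}(ii) and \ref{ass:het}(i) hold conditionally on $Z$, and that the errors have mean zero given $Z$. Applying Theorem \ref{thm:main} at each value of $Z$ identifies $\F_{Y^*T^*|X}$.
\end{remark}

\subsection{A Necessary and Sufficient Condition}

We now take the conditional marginals as given, whatever their source, and ask when the copula is identified. To describe how identification can fail, call two observationally equivalent structures with the same conditional marginals a \textit{confounded pair} if:
\begin{itemize}
\item in the first, $Y^*\indep T^*\mid X$;
\item in the second, $U_{Y^*}\indep U_{T^*}$ and $\mathrm{Cov}(Y^*,T^*\mid X)$ is a positive constant;
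\item in both, the errors have mean zero, a smooth density, and all exponential moments.
\end{itemize}
For such a pair, the data cannot tell whether all of the observed conditional dependence is due to the errors or none of it is.

\begin{theorem}\label{thm:iff}
Fix the law of $X$ and thin conditional marginals $(\mu_x^Y)$ and $(\mu_x^T)$.

(a) If at least one of $Y^*$ and $T^*$ is coprime, then any two observationally equivalent structures with these marginals satisfy $\nu=\tilde\nu$ and $\mu_x=\tilde\mu_x$ for almost every $x$.

(b) Suppose that the quantile functions of $\mu_x^Y$ and $\mu_x^T$ are Lipschitz, uniformly in $x$. If neither $Y^*$ nor $T^*$ is coprime, then there is a confounded pair with these marginals.
\end{theorem}

Part (a) is the main step behind Theorem \ref{thm:main}. The Lipschitz condition in part (b) holds under the smoothness assumption of CLMT whenever $X$ is bounded. The simplest variable that is not coprime is a pure location model, $X'b+\varepsilon$ with $\varepsilon$ thin, non-degenerate, and independent of $X$. By Hadamard's theorem, the moment generating function of $\varepsilon$ has a complex zero, and this zero is shared by all $x$.

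Coprimality does not require a linear model or a continuous covariate.

\begin{corollary}\label{cor:binary}
(a) The conclusions of Theorem \ref{thm:main} hold in the class of all structures in which $Y^*$ and $T^*$ are thin and coprime.

(b) Let $\beta_j$ satisfy Assumption \ref{ass:het}(ii) and Assumption \ref{ass:growth} with $p\le2$, and fix any $x_0\in\R^K$. For all but countably many $\lambda\in\R$, the variable $X'\beta_j(V_j)$ in Assumption \ref{ass:qr} is coprime whenever the support of $X$ contains the two points $x_0$ and $x_0+\lambda\Delta$.
\end{corollary}

With a binary covariate, the QR model is saturated. Coprimality is then a separate identifying assumption, imposed on the true structure and on its competitors. Part (b) says that it holds generically.

\begin{remark}
Corollary \ref{cor:binary}(a) extends to any number of thin and coprime variables $W_1,\dots,W_m$, such as the incomes of several generations, with an arbitrary joint law for the $m$ errors. Proposition \ref{prop:marg}(b) aligns the marginals. Suppose the conditional law of $(W_1,\dots,W_{k-1})$ is determined. Linear combinations of thin variables are thin by H\"older's inequality, so Theorem \ref{thm:iff}(a) applies to $(W_k,\sum_{l<k}c_lW_l)$ for all rational $c_l$. This determines the conditional characteristic function of $(W_1,\dots,W_k)$.
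\end{remark}

\subsection{Sharpness of the Growth Condition}

Example \ref{ex:normal} shows that some restriction on the tails is needed. One might expect any tail sufficiently lighter than the normal to be enough, as it is in Gassiat, Le Corff, and Leh\'ericy (2022). In fact the exponent in Theorem \ref{thm:main} cannot be raised at all.

\begin{theorem}\label{thm:sharp}
For every $p>2$, there is a confounded pair in which both structures satisfy Assumptions \ref{ass:me}--\ref{ass:growth} with exponent $p$. In both, $X=(1,X_1)'$ with $X_1\sim U[1,2]$, and $\beta_{Y^*}=\beta_{T^*}=(0,Q)'$ for the same smooth and strictly increasing function $Q$.
\end{theorem}

The two structures have the same unconditional marginals and different unconditional covariances, so they also differ in $C_{Y^*T^*}$. Together, Theorems \ref{thm:main} and \ref{thm:sharp} show that Assumptions \ref{ass:me}--\ref{ass:growth} identify the copula if and only if $p\le2$.

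\section{Estimation}\label{sec:est}

The estimator of CLMT uses independent errors with parametric distributions and a parametric copula that does not vary with $x$. This section shows that consistency for the Copula-type parameters requires none of these restrictions.

\begin{assumption}[Sampling and Parameter Space]\label{ass:est}
(i) The observations $(Y_i,T_i,X_i)$, $i=1,\dots,n$, are independent copies of $(Y,T,X)$, and $X$ lies in a known compact set $\mathcal X$. (ii) $(\beta_{Y^*},\beta_{T^*})$ belongs to a known set $\mathcal B$ of pairs of continuous functions on $[0,1]$. This set is compact in the uniform norm, and each of its elements satisfies Assumption \ref{ass:het} for the true law of $X$. (iii) $\F_{Y^*}$ and $\F_{T^*}$ are continuous.
\end{assumption}

For example, $\mathcal B$ may impose a uniform bound, a Lipschitz constant, and a positive lower bound on the rate of increase of the coefficient on a continuous covariate.

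Let $\mathcal P$ be the set of laws of $(\tilde X'b_1(\tilde V_1),\tilde X'b_2(\tilde V_2),\tilde X)$, where $(b_1,b_2)\in\mathcal B$, $\tilde X$ takes values in $\mathcal X$, and each $\tilde V_k$ is uniform and independent of $\tilde X$. For $s\in\R^2$ and $v\in\R^K$, let $\varphi_P(s,v)$ be the characteristic function of $P\in\mathcal P$, and let $\widehat\varphi(s,v)$ be the empirical characteristic function of the data. Define
\[
J_n(P)=\int_{[-1,1]^{2+K}}\big|\widehat\varphi(s,v)\varphi_P(s,0)-\widehat\varphi(s,0)\varphi_P(s,v)\big|^2\,ds\,dv .
\]
The distribution of the errors does not appear in this criterion. Choose $\widehat P\in\mathcal P$ with $J_n(\widehat P)\le\inf_{\mathcal P}J_n+1/n$, and let $\widehat C$ be any copula of the first two coordinates under $\widehat P$.

\begin{theorem}\label{thm:cons}
Under Assumptions \ref{ass:me}, \ref{ass:qr}, and \ref{ass:est}, $\sup_{[0,1]^2}|\widehat C-C_{Y^*T^*}|\to0$ almost surely. Hence the plug-in estimators of $\theta_{TM}$ and $\rho_S$ are strongly consistent.
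\end{theorem}

Appendix \ref{app:est} contains the proof.

\section{Conclusion}\label{sec:conc}

Two linear QR models identify the joint distribution of a mismeasured outcome and a mismeasured treatment, however the two errors depend on each other. What matters is that the conditional moment generating functions have no common zero and that the true variables have very light tails, and we have shown the sense in which each condition is sharp. The tail condition covers bounded coefficients but excludes normal and exponential tails. We have not derived rates of convergence. Theorem \ref{thm:sharp} suggests that they may be slow without further structure.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\hspace*{-1.5em}Beran, R. and P. W. Millar (1994). ``Minimum distance estimation in random coefficient regression models.'' \textit{Annals of Statistics} 22, 1976--1992.

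Borjas, G. J. (1980). ``The relationship between wages and weekly hours of work: The role of division bias.'' \textit{Journal of Human Resources} 15, 409--423.

Callaway, B., T. Li, I. Murtazashvili, and E. S. Tsyawo (2026). ``Distributional effects with two-sided measurement error: An application to intergenerational income mobility.'' arXiv:2107.09235, version of June 2026 (first version July 2021).

De Nadai, M. and A. Lewbel (2016). ``Nonparametric errors in variables models with measurement errors on both sides of the equation.'' \textit{Journal of Econometrics} 191, 19--32.

Gassiat, \'E., S. Le Corff, and L. Leh\'ericy (2022). ``Deconvolution with unknown noise distribution is possible for multivariate signals.'' \textit{Annals of Statistics} 50, 303--323. arXiv:2006.14226.

Hausman, J., H. Liu, Y. Luo, and C. Palmer (2021). ``Errors in the dependent variable of quantile regression models.'' \textit{Econometrica} 89, 849--873.

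Kitagawa, T., M. Nybom, and J. Stuhler (2018). ``Measurement error and rank correlations.'' Cemmap Working Paper CWP28/18.

Lewbel, A. (1996). ``Demand estimation with expenditure measurement errors on the left and right hand side.'' \textit{Review of Economics and Statistics} 78, 718--725.

Li, T. and Q. Vuong (1998). ``Nonparametric estimation of the measurement error model using multiple indicators.'' \textit{Journal of Multivariate Analysis} 65, 139--165.

Linnik, Yu. V. and I. V. Ostrovskii (1977). \textit{Decomposition of Random Variables and Vectors}. American Mathematical Society.

P\'olya, G. and G. Szeg\H{o} (1972). \textit{Problems and Theorems in Analysis I}. Springer.

Ransford, T. (1995). \textit{Potential Theory in the Complex Plane}. Cambridge University Press.

Saumard, A. and J. A. Wellner (2014). ``Log-concavity and strong log-concavity: A review.'' \textit{Statistics Surveys} 8, 45--114.

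Schennach, S. M. (2007). ``Instrumental variable estimation of nonlinear errors-in-variables models.'' \textit{Econometrica} 75, 201--239.

Su, X. (2026). ``Endogenous quantile regression with measurement error in dependent variable.'' arXiv:2605.20601.

Xu, G., H. Liu, L. Tong, and T. Kailath (1995). ``A least-squares approach to blind channel identification.'' \textit{IEEE Transactions on Signal Processing} 43, 2982--2993.

\endgroup

\appendix
\numberwithin{equation}{section}

\section{Proofs of Results in Section \ref{sec:id}}\label{app:id}

The lemmas used below are stated and proved in Appendix \ref{app:lem}. We often use the ridge property $|M(z)|\le M(\Re z)$ of a moment generating function $M$.

We begin with an identity. Take two observationally equivalent structures in which $Y^*$ and $T^*$ are thin. Let $\mathcal X_0$ be a set of probability one on which all four conditional marginals are thin and $\mu_x*\nu=\tilde\mu_x*\tilde\nu$. For $x\in\mathcal X_0$, the functions $L_x$ and $\tilde L_x$ are entire on $\CC^2$, by the Cauchy--Schwarz inequality. For $x,x'\in\mathcal X_0$, we have $\mu_x*\tilde\mu_{x'}*\nu*\tilde\nu=\tilde\mu_x*\mu_{x'}*\nu*\tilde\nu$. The characteristic function of $\nu*\tilde\nu$ is nonzero near the origin. Hence
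\begin{equation}\label{eq:cross}
L_x\tilde L_{x'}=\tilde L_xL_{x'},\qquad x,x'\in\mathcal X_0,
\end{equation}
near the origin of $(i\R)^2$. The two sides then have the same Taylor series, so \eqref{eq:cross} holds on $\CC^2$.

\subsubsection*{Proof of Proposition \ref{prop:marg}}

\begin{proof}
\textbf{Part (a):} We treat $Y^*$ and drop the subscript on $\beta$. Let $A\ge1$. Since $\ell^2\le8e^{\ell/2}$, we have $A\ell^2\le e^\ell/2$ whenever $e^{\ell/2}\ge16A$. In all cases, therefore, $A\ell^2\le e^\ell/2+4A\log^2(16A)$. The function $\exp(e^{\ell(\tau)}/2)=2/\sqrt{\tau(1-\tau)}$ has integral $2\pi$, so
\[
\log\int_0^1e^{A\ell(\tau)^2}d\tau\le4A\log^2(16A)+\log2\pi .
\]
Since $|x'\beta(\tau)|\le C\|x\|\ell(\tau)^2$, this shows that $Y^*$ is thin. It also shows that $m(x,z)=\int_0^1e^{zx'\beta(\tau)}d\tau$, which is a version of $M_x(z)$, is entire in $(x,z)\in\CC^{K+1}$.

We claim that Assumption \ref{ass:het}(ii) implies, for every $x_0\in\R^K$ and $z\in\CC$, that
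\begin{equation}\label{eq:notzero}
\text{the entire function }\lambda\mapsto m(x_0+\lambda\Delta,z)\text{ is not identically zero.}
\end{equation}
This is clear for $z=0$. Suppose that it fails for some $z\ne0$, and put $a=x_0'\beta$ and $b=\Delta'\beta$. Taking $\lambda=it/z$ gives $\int_0^1e^{za(\tau)}e^{itb(\tau)}d\tau=0$ for all real $t$. Thus the finite complex measure $B\mapsto\int_{b^{-1}(B)}e^{za(\tau)}d\tau$ has zero Fourier transform, and it vanishes. In particular, $e^{za}$ has integral zero over
\[
S_n=\{\tau:|b(\tau)-\Delta'\bar\beta|<1/n\}.
\]
By Assumption \ref{ass:het}(ii), $S_n$ has positive measure and $\sup_{\tau\in S_n}|\tau-\tau_0|\to0$. The average of $e^{za}$ over $S_n$ therefore tends to $e^{zx_0'\bar\beta}\neq0$. This contradiction proves \eqref{eq:notzero}.

If $m(X,z)=0$ almost surely, then $m(\cdot,z)$ vanishes on the support of $X$ by continuity. By Assumption \ref{ass:het}(i), the zeros of the function in \eqref{eq:notzero} then have a finite accumulation point, which is impossible. So $Y^*$ is coprime.

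\textbf{Part (b):} By \eqref{eq:cross} at $w=0$, the meromorphic function $R=\tilde M_x/M_x$ is the same for all $x\in\mathcal X_0$. For each $z$, coprimality gives an $x\in\mathcal X_0$ with $M_x(z)\ne0$, so $R$ has no poles. In the same way it has no zeros. Hence $M_x$ and $\tilde M_x$ have the same zeros, with multiplicities. Both have order at most one, by thinness and the ridge property. Hadamard's factorization theorem and $R(0)=1$ give $R(z)=e^{\alpha z}$. The constant $\alpha$ is real because $R>0$ on $\R$. Thus $\tilde\mu_x^Y$ is $\mu_x^Y$ shifted by $\alpha$, for every $x\in\mathcal X_0$. The argument for $T^*$ is the same.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
By Proposition \ref{prop:marg}, we can replace the second structure by a translate so that the two structures have the same thin and coprime conditional marginals. They remain observationally equivalent. By Theorem \ref{thm:iff}(a), proved next, they coincide. Translation does not change copulas, and the translation must be zero if both error distributions have mean zero.
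\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:iff}}

\begin{proof}
\textbf{Part (a):} By symmetry, suppose that $Y^*$ is coprime. Remove a null set from $\mathcal X_0$ so that $\mu_x$ and $\tilde\mu_x$ have the same marginals for all $x\in\mathcal X_0$. Put $D_x=\tilde L_x-L_x$. Then $D_x(z,0)=D_x(0,w)=0$, and \eqref{eq:cross} becomes
\begin{equation}\label{eq:crossD}
D_xL_{x'}=D_{x'}L_x .
\end{equation}
Suppose that some $D_x$ is not identically zero. Let $k\ge1$ be the least integer such that
\[
G_x(z):=\partial_w^kD_x(z,0)=\int t^ke^{zy}\,(\tilde\mu_x-\mu_x)(dy,dt)
\]
is not identically zero for some $x\in\mathcal X_0$. Differentiate \eqref{eq:crossD} $k$ times in $w$ at $w=0$. All lower derivatives of $D_x$ and $D_{x'}$ vanish there, so $G_xM_{x'}=G_{x'}M_x$. The meromorphic function $r=G_x/M_x$ is therefore the same for all $x\in\mathcal X_0$, and it is entire because $Y^*$ is coprime. Since $D_x(0,w)=0$, we have $r(0)=0$. Thus $h(z)=r(z)/z$ is entire.

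Fix $x\in\mathcal X_0$. Lemma \ref{lem:tilt}, applied to $\mu_x$ and to $\tilde\mu_x$, gives
\begin{equation}\label{eq:hbound}
|z|\,|h(z)M_x(z)|=|G_x(z)|\le C(1+|\Re z|)^{1/2}M_x(\Re z).
\end{equation}
For $|z|\ge1$, this implies $|h(z)M_x(z)|\le CM_x(\Re z)$. For $|z|\le1$, the same bound holds by the ridge property, because $h$ is bounded there. By Lemma \ref{lem:liouville}, applied to $h/C$, the function $h$ is constant. Letting $z\to\infty$ along the real axis in \eqref{eq:hbound} shows that the constant is zero. Then $G_x\equiv0$ for every $x\in\mathcal X_0$, contrary to the choice of $k$.

Hence $\mu_x=\tilde\mu_x$ on $\mathcal X_0$, and so $\mu_x*\nu=\mu_x*\tilde\nu$. The characteristic function of $\mu_x$ is real analytic and equals one at the origin, so it is nonzero on a dense subset of $\R^2$. The characteristic functions of $\nu$ and $\tilde\nu$ agree on that subset, and by continuity they agree everywhere.

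\textbf{Part (b):} Let $A$ be the Lipschitz constant. The support of $\mu_x^Y$ is an interval $I_x$ of length at most $A$, and $\mu_x^Y(dy)\ge A^{-1}dy$ on $I_x$. Since $Y^*$ is not coprime, there is a $z_0$ with $M_x(z_0)=0$ for almost every $x$. It is not real, because $M_x>0$ on $\R$. For such $x$, define
\[
q_x(y)=\int_{(y,\infty)}e^{z_0(v-y)}\mu_x^Y(dv).
\]
This function vanishes to the right of $I_x$. It vanishes to the left of $I_x$ because $M_x(z_0)=0$. It is bounded in modulus by $e^{|z_0|A}$, and Fubini's theorem gives $\int e^{zy}q_x(y)\,dy=M_x(z)/(z-z_0)$.

Let $\sigma_x^Y$ be the real signed measure with Lebesgue density $\Im(z_0q_x)/\Im z_0$. Then $|\sigma_x^Y|\le B\mu_x^Y$ for a constant $B$ that does not depend on $x$, and
\[
\int e^{zy}\sigma_x^Y(dy)=\frac{M_x(z)}{z_0-\bar z_0}\left(\frac{z_0}{z-z_0}-\frac{\bar z_0}{z-\bar z_0}\right)=\frac{z}{(z-z_0)(z-\bar z_0)}\,M_x(z).
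\]
The factor multiplying $M_x$ vanishes at zero and has derivative $|z_0|^{-2}>0$ there. Construct $\sigma_x^T$ in the same way and apply Lemma \ref{lem:pair}.
\end{proof}

\subsubsection*{Proof of Corollary \ref{cor:binary}}

\begin{proof}
Part (a) follows from Proposition \ref{prop:marg}(b) and Theorem \ref{thm:iff}(a). For part (b), the entire function $m(x_0,\cdot)$ has countably many zeros. By \eqref{eq:notzero}, each of them is a zero of $m(x_0+\lambda\Delta,\cdot)$ for only countably many $\lambda$. For all remaining $\lambda$, the two functions have no common zero. If $m(X,z)=0$ almost surely, then $m(\cdot,z)$ vanishes at every point of the support of $X$, so no such $z$ exists.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
Put $\gamma=p-1>1$ and $a_n=(\log n)^\gamma/n$ for $n\ge2$. Let $\varepsilon_n$ be independent and uniform on $[-1,1]$. Since $\sum a_n^2<\infty$, the series $W=\sum_{n\ge2}a_n\varepsilon_n$ converges, and $W$ has the entire moment generating function
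\[
M(z)=\prod_{n\ge2}g(a_nz),\qquad g(\zeta)=\frac{\sinh\zeta}{\zeta}.
\]
Index the conditional laws by the value $x\in[1,2]$ of $X_1$. We take both conditional marginals to be the law of $xW$, so that $M_x(z)=N_x(z)=M(xz)$.

\medskip\noindent\textit{Step 1: decay of $M$ away from the real axis.} Let $\Psi$ be as in Lemma \ref{lem:entire}. We show that, for some $c_1>0$,
\begin{equation}\label{eq:decay}
|M(z)|\le M(\Re z)\,e^{-c_1\Psi(z)},\qquad z\in\CC .
\end{equation}
Let $\zeta=\sigma+i\eta$ with $|\zeta|\le1$. Then $|g(\zeta)/g(\sigma)|^2=\E\cos(\eta(v-v'))$, where $v$ and $v'$ are independent with density $e^{\sigma v}/(2g(\sigma))\ge e^{-2}/2$ on $[-1,1]$. Since $1-\cos t\ge t^2/4$ for $|t|\le2$, it follows that $|g(\zeta)|\le g(\sigma)e^{-c\eta^2}$. Using the ridge property for the other factors,
\[
|M(z)|\le M(\Re z)\exp\Big(-c(\Im z)^2\sum_{n:\,a_n|z|\le1}a_n^2\Big).
\]
Put $R=2+|z|$ and $m=\lceil2^\gamma R(\log R)^\gamma\rceil$. If $R$ is large and $m\le n\le2m$, then $\log R\le\log n\le2\log R$, so $(\log R)^\gamma/(2m)\le a_n\le1/R$. The sum is then at least $(\log R)^{2\gamma}/(4m)\ge c(\log R)^\gamma/R$. For bounded $R$, the sum is bounded below by a positive constant. This proves \eqref{eq:decay}.

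\medskip\noindent\textit{Step 2: the QR model.} By \eqref{eq:decay} on the imaginary axis, $W$ has a smooth density $f$. Log-concavity is preserved by convolution and by weak limits (see Saumard and Wellner (2014)), so $f$ is log-concave. The variable $W$ is symmetric, and it is unbounded because $\sum a_n=\infty$. Hence $f>0$ everywhere, and the quantile function $Q$ of $W$ is smooth and strictly increasing.

For large $m$, we have $1+\sum_{n\le m}a_n\le(\log m)^p$ and $\sum_{n>m}a_n^2\le1/(2\sqrt m)$. Hoeffding's inequality gives
\[
\P\big(W>(\log m)^p\big)\le\P\Big(\sum_{n>m}a_n\varepsilon_n>1\Big)\le e^{-\sqrt m}.
\]
Taking $m=\lceil\log^2(1-\tau)\rceil$ shows that $Q(\tau)\le C\ell(\tau)^p$ for $\tau$ near one. By symmetry and continuity, $|Q|\le C\ell^p$ on $(0,1)$. Any structure with these marginals therefore satisfies Assumptions \ref{ass:qr}--\ref{ass:growth}, with $V_{Y^*}=\F_W(Y^*/X_1)$, $V_{T^*}=\F_W(T^*/X_1)$, $x_0=(1,1)'$, $\Delta=(0,1)'$, and $\tau_0=1/2$.

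\medskip\noindent\textit{Step 3: a lower bound for the density.} Let $f_x$ be the density of $xW$. Fix $y$, and put $s=-(\log f_x)'(y)$. By log-concavity, the tilted density $v\mapsto e^{sv}f_x(v)/M(xs)$ attains its maximum at $v=y$. It is the density of a sum of independent variables taking values in $[-xa_n,xa_n]$, so its variance is at most $\omega^2:=4\sum a_n^2$. By Chebyshev's inequality, it puts mass at least $3/4$ on an interval of length $4\omega$. Hence
\begin{equation}\label{eq:lower}
f_x(y)\ge\frac{3}{16\omega}M(xs)e^{-sy}\qquad\text{for }s=-(\log f_x)'(y).
\end{equation}

\noindent\textit{Step 4: the perturbation.} Take $r$ from Lemma \ref{lem:entire}, with the constant $c_1$ of \eqref{eq:decay}. For $x\ge1$, we have $\Psi(xz)\ge\Psi(z)$. Therefore
\[
|r(z)M(xz)|\le C(1+|z|)^{-3}M(x\Re z),\qquad z\in\CC,\ x\in[1,2].
\]
Define
\[
k_x(y)=\frac1{2\pi i}\int_{s-i\infty}^{s+i\infty}r(z)M(xz)e^{-zy}\,dz .
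\]
By Cauchy's theorem, the integral does not depend on the real number $s$. It is real, because $r$ and $M$ are real on $\R$. It satisfies $|k_x(y)|\le CM(xs)e^{-sy}$ for every $s$. Choosing $s$ as in \eqref{eq:lower} gives $|k_x(y)|\le Bf_x(y)$, where $B$ does not depend on $x$ or $y$.

Fourier inversion at $s=0$ gives $\int e^{zy}k_x(y)\,dy=r(z)M(xz)$ on the imaginary axis. Both sides are entire, so this holds on $\CC$. Lemma \ref{lem:pair}, with $\sigma_x^Y=\sigma_x^T=k_x(y)\,dy$, completes the proof.
\end{proof}

\section{Proofs of Results in Section \ref{sec:est}}\label{app:est}

\subsubsection*{Proof of Theorem \ref{thm:cons}}

\begin{proof}
The admissible laws of $(\tilde V_1,\tilde V_2,\tilde X)$ form a weakly closed set of probability measures on a compact space, because independence and uniformity are preserved by weak limits. The set $\mathcal P$ is a continuous image of the product of this set with $\mathcal B$, so it is weakly compact.

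Let $P^*\in\mathcal P$ be the law of $(Y^*,T^*,X)$. The characteristic function of the data is $\varphi(s,v)=\varphi_{P^*}(s,v)\varphi_\nu(s)$, where $\varphi_\nu$ is that of the errors. Define $J$ as $J_n$, with $\varphi$ in place of $\widehat\varphi$. Then $J$ is continuous on $\mathcal P$ and $J(P^*)=0$. Almost surely, the empirical distribution converges weakly, so $\widehat\varphi\to\varphi$ uniformly on compact sets and $\sup_{\mathcal P}|J_n-J|\to0$. On this event, every limit point $P$ of $\widehat P$ satisfies $J(P)=0$. Since $\varphi_\nu\neq0$ near the origin,
\[
\varphi_{P^*}(s,v)\varphi_P(s,0)=\varphi_P(s,v)\varphi_{P^*}(s,0)
\]
near the origin, and hence everywhere by analyticity.

This identity says that two structures are observationally equivalent. One has true variables distributed as $P^*$ and errors with characteristic function $\varphi_P(\cdot,0)$. The other has true variables distributed as $P$ and errors with characteristic function $\varphi_{P^*}(\cdot,0)$. Setting $s=0$ shows that both have the true law of $X$, so both satisfy Assumptions \ref{ass:me}--\ref{ass:growth} with $p=0$. By Theorem \ref{thm:main}, the first two coordinates under $P$ have continuous marginals and copula $C_{Y^*T^*}$.

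Copulas are uniformly Lipschitz. Every subsequence therefore has a further subsequence along which $\widehat P$ converges to some such $P$ and $\widehat C$ converges uniformly. Passing to the limit in Sklar's representation shows that the limit of $\widehat C$ is a copula of $P$, so it equals $C_{Y^*T^*}$. Finally, $\theta_{TM}$ and $\rho_S$ are continuous functions of the copula in the uniform norm.
\end{proof}

\section{Supporting Lemmas}\label{app:lem}

The first lemma is the source of the exponent $2$. Its proof uses two classical facts about a function $U\ge0$ that is continuous on the closed upper half-plane (see Ransford (1995)).
\begin{itemize}
\item[(P1)] If $U$ is subharmonic in the interior and $U(\zeta)\le C(1+|\zeta|)^\theta$ for some $\theta<1$, then $U$ is at most the Poisson integral of its boundary values. This is the Phragm\'en--Lindel\"of principle applied to the difference.
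\item[(P2)] If $U$ is harmonic in the interior, then $U$ is at least the Poisson integral of its boundary values.
\end{itemize}

\begin{lemma}\label{lem:liouville}
Let $M$ be the moment generating function of a thin random variable. If $h$ is entire and $|h(z)M(z)|\le M(\Re z)$ for all $z\in\CC$, then $h$ is constant.
\end{lemma}

\begin{proof}
Let $\Lambda=\log M$ on $\R$. This function is smooth and convex, with $\Lambda(s)\ge s\Lambda'(0)$. For $s>0$, we have $\Lambda'(0)\le\Lambda'(s)\le(\Lambda(2s)-\Lambda(s))/s$, and similarly for $s<0$. Thinness therefore gives
\begin{equation}\label{eq:Lprime}
|\Lambda'(s)|\le C\log^2(2+|s|).
\end{equation}
Put $u=\max\{\log|h|,0\}$. This function is continuous and subharmonic, and it vanishes on $\R$. We show that $u=0$ on the upper half-plane. The same argument applies to $\overline{h(\bar z)}$, so $|h|\le1$ on $\CC$, and Liouville's theorem finishes the proof.

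\medskip\noindent\textit{Step 1: a local bound.} By the hypothesis and the ridge property, $u(z)\le\Lambda(\Re z)-\log|M(z)|$. Consider the circle of radius $\rho$ around a real point $s$. The mean of $\log|M|$ on this circle is at least $\Lambda(s)$, by subharmonicity. The mean of $\Lambda(\Re z)$ is at most $\frac12\{\Lambda(s+\rho)+\Lambda(s-\rho)\}$, by convexity and symmetry. By convexity again, the mean of $u$ is at most $\frac\rho2\{\Lambda'(s+\rho)-\Lambda'(s-\rho)\}$.

At half the radius, the Poisson kernel of a disc is at most $3$. Since $u\ge0$, taking $\rho=2\xi$ gives
\begin{equation}\label{eq:local}
u(s+i\xi)\le3\xi\,\{\Lambda'(s+2\xi)-\Lambda'(s-2\xi)\},\qquad \xi>0.
\end{equation}
In particular, $u(z)\le C|z|\log^2(2+|z|)$ on the upper half-plane.

\medskip\noindent\textit{Step 2: integration along a ray.} For $0<\epsilon\le1/10$, put $u_\epsilon(\rho)=u(\rho e^{i\epsilon})$ and $a_\pm=\cos\epsilon\pm2\sin\epsilon\in[1/2,2]$. For $t\ge0$, \eqref{eq:local} gives
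\begin{align}
A_\epsilon(t):=\int_1^{e^t}\frac{u_\epsilon(\rho)}{\rho^2}\,d\rho
&\le3\epsilon\int_1^{e^t}\{\Lambda'(a_+\rho)-\Lambda'(a_-\rho)\}\frac{d\rho}{\rho}\nonumber\\
&=3\epsilon\int_{a_-}^{a_+}\{\Lambda'(ve^t)-\Lambda'(v)\}\frac{dv}{v}\ \le\ C_0\,\epsilon^2(1+t)^2.\label{eq:ray}
\end{align}
The last inequality uses \eqref{eq:Lprime} and $a_+-a_-\le4\epsilon$. The constant $C_0>0$ does not depend on $\epsilon$ or $t$.

\medskip\noindent\textit{Step 3: harmonic measure of the ray.} Fix $z_0$ with $y_0=\Im z_0>0$, and let $\epsilon<\arg z_0$. Put $\eta=\epsilon/(\pi-\epsilon)$. The map $\zeta=(e^{-i\epsilon}z)^{1+\eta}$ takes the sector $\{\epsilon<\arg z<\pi\}$ onto the upper half-plane. Let $\zeta_0$ be the image of $z_0$. Seen from $z_0$, harmonic measure on the ray $\{\rho e^{i\epsilon}:\rho>0\}$ has density
\[
P_\epsilon(\rho)=\frac{(1+\eta)\rho^\eta\,\Im\zeta_0}{\pi\,|\rho^{1+\eta}-\zeta_0|^2}.
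\]
By Step 1, $u$ satisfies the growth condition of (P1) as a function of $\zeta$. Both $u$ and $\Im z$ vanish on the negative real axis. Hence (P1) and (P2) give
\begin{equation}\label{eq:poisson}
u(z_0)\le\int_0^\infty u_\epsilon(\rho)P_\epsilon(\rho)\,d\rho,\qquad
y_0\ge\int_0^\infty\rho\sin\epsilon\;P_\epsilon(\rho)\,d\rho .
\end{equation}
Put $R_0=1+4|z_0|$. As $\epsilon\to0$, $\zeta_0\to z_0$. For small $\epsilon$, therefore, $|\zeta_0|\le R_0/2$ and $y_0/2\le(1+\eta)\Im\zeta_0\le2y_0$. It follows that
\begin{equation}\label{eq:kernel}
\tfrac1{15}\,y_0\,\rho^{-2-\eta}\le P_\epsilon(\rho)\le3y_0\,\rho^{-2-\eta},\qquad\rho\ge R_0 .
\end{equation}

\noindent\textit{Step 4: $u$ grows at most linearly.} The total mass of $P_\epsilon$ is at most one, and $u_\epsilon\to0$ uniformly on $[0,R_0]$ as $\epsilon\to0$. By \eqref{eq:poisson}, \eqref{eq:kernel}, integration by parts, and \eqref{eq:ray},
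\[
u(z_0)\le o(1)+3y_0\,\eta\int_0^\infty e^{-\eta t}A_\epsilon(t)\,dt\le o(1)+3y_0C_0\,\epsilon^2\Big(1+\frac2\eta+\frac2{\eta^2}\Big).
\]
Letting $\epsilon\to0$ gives $u(z_0)\le6\pi^2C_0y_0$. Thus $b:=\sup_{\Im z>0}u(z)/\Im z$ is finite.

\medskip\noindent\textit{Step 5: $b=0$.} Suppose that $b>0$, and put $\delta=\min\{1,b/(2C_0)\}$. By \eqref{eq:poisson},
\[
by_0-u(z_0)\ge\int_0^\infty\{b\rho\sin\epsilon-u_\epsilon(\rho)\}P_\epsilon(\rho)\,d\rho .
\]
The integrand is nonnegative by the definition of $b$. We may therefore restrict the integral to $[R_0,e^{\delta/\epsilon}]$, where $\rho^{-\eta}\ge e^{-1}$. For small $\epsilon$, \eqref{eq:kernel} and \eqref{eq:ray} then give
\[
by_0-u(z_0)\ge\frac{y_0}{15e}\Big\{b\sin\epsilon\,\Big(\frac\delta\epsilon-\log R_0\Big)-C_0(\epsilon+\delta)^2\Big\}.
\]
As $\epsilon\to0$, the term in braces tends to $b\delta-C_0\delta^2\ge b\delta/2$. Hence $u(z_0)/y_0\le b-b\delta/(30e)$. This holds for every $z_0$ in the upper half-plane, which contradicts the definition of $b$.
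\end{proof}

\begin{lemma}\label{lem:tilt}
Let $W_1$ and $W_2$ be thin random variables with any joint distribution, and let $M(s)=\E[e^{sW_1}]$. For each integer $k\ge1$, there is a constant $C$ such that
\[
\E\big[|W_2|^ke^{sW_1}\big]\le C(1+|s|)^{1/2}M(s),\qquad s\in\R .
\]
\end{lemma}

\begin{proof}
For bounded $s$, use the Cauchy--Schwarz inequality. For large $|s|$, put $t_s=|s|^{1/(2k)}$. The event $\{|W_2|\le t_s\}$ contributes at most $|s|^{1/2}M(s)$. Chernoff's bound with parameter $s^2$ gives
\[
\P(|W_2|>t_s)\le2\exp\big(-s^2t_s+Cs^2\log^2(s^2)\big)\le e^{-s^2}.
\]
By H\"older's inequality, the event $\{|W_2|>t_s\}$ contributes at most $(\E W_2^{4k})^{1/4}M(2s)^{1/2}e^{-s^2/4}$. Since $W_1$ is thin, this is at most $e^{s\E W_1}\le M(s)$ for large $|s|$.
\end{proof}

\begin{lemma}\label{lem:pair}
Let the conditional marginals $\mu_x^Y$ and $\mu_x^T$ have entire moment generating functions $M_x$ and $N_x$. Let $r_1$ and $r_2$ be holomorphic near zero, with $r_k(0)=0$ and $r_k'(0)>0$. Suppose that there are a constant $B>0$ and real signed measures $\sigma_x^Y$ and $\sigma_x^T$, measurable in $x$, such that for almost every $x$ we have $|\sigma_x^Y|\le B\mu_x^Y$, $|\sigma_x^T|\le B\mu_x^T$, and
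\[
\int e^{zy}\sigma_x^Y(dy)=r_1(z)M_x(z),\qquad\int e^{wt}\sigma_x^T(dt)=r_2(w)N_x(w)
\]
near zero. Then there is a confounded pair with these marginals.
\end{lemma}

\begin{proof}
Put $\mu_x=\mu_x^Y\otimes\mu_x^T$ and $\tilde\mu_x=\mu_x+B^{-2}\sigma_x^Y\otimes\sigma_x^T$. The measure $\tilde\mu_x$ is nonnegative. It has the same marginals as $\mu_x$, because $\sigma_x^Y$ and $\sigma_x^T$ have total mass zero. Near the origin,
\[
\tilde L_x(z,w)=\{1+B^{-2}r_1(z)r_2(w)\}L_x(z,w).
\]
Taking the mixed derivative of the logarithm at the origin shows that $\tilde\mu_x$ has covariance $B^{-2}r_1'(0)r_2'(0)>0$.

Fix one $x_*$ at which the hypotheses hold. The factor in braces does not depend on $x$, so $\mu_x*\tilde\mu_{x_*}=\tilde\mu_x*\mu_{x_*}$. Let $\Gamma$ be the normal law with identity covariance matrix whose mean is minus the common mean of $\mu_{x_*}$ and $\tilde\mu_{x_*}$. Set $\nu=\tilde\mu_{x_*}*\Gamma$ and $\tilde\nu=\mu_{x_*}*\Gamma$. Then $\mu_x*\nu=\tilde\mu_x*\tilde\nu$, and $\tilde\nu$ is a product measure. Both error laws have mean zero, a smooth density, and all exponential moments.
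\end{proof}

The last lemma uses the classical Cauchy integral construction of entire functions that are large only in a prescribed region (see P\'olya and Szeg\H{o} (1972), Part III).

\begin{lemma}\label{lem:entire}
Let $\gamma>1$ and $c_1>0$, and put
\[
\Psi(z)=(\Im z)^2\,\frac{\log^\gamma(2+|z|)}{2+|z|}.
\]
There is an entire function $r$, real on $\R$, with $r(0)=0$, $r'(0)>0$, and $|r(z)|\le C(1+|z|)^{-3}e^{c_1\Psi(z)}$ for all $z\in\CC$.
\end{lemma}

\begin{proof}
Choose $0<\kappa<\min\{1,\gamma-1\}$. For $\Re w>1$, let $\phi(w)=w(\log w)^\kappa$, with principal branches. Write $w=\xi+i\lambda=Re^{i\theta}$ with $\xi\ge3$. Then $\log R>1$ and $1\le|\log w|\le2\log R$. The angle $\vartheta=\arg\log w=\arctan(\theta/\log R)$ has the sign of $\lambda$, and
\[
\sin(\kappa|\vartheta|)\ge\frac{\kappa|\vartheta|}{2}\ge\frac{\kappa|\theta|}{4\log R}\ge\frac{\kappa|\lambda|}{4R\log R}.
\]
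Put $A=\kappa R/(4\log R)$. Since $\lambda^2=R^2-\xi^2$, we get $\lambda\sin\kappa\vartheta\ge A-\xi$. Using $2\xi-A\le\xi^2/A$,
\begin{equation}\label{eq:phi}
\Re\phi(w)=|\log w|^\kappa(\xi\cos\kappa\vartheta-\lambda\sin\kappa\vartheta)\le|\log w|^\kappa(2\xi-A)\le C\xi^2\,\frac{(\log R)^{1+\kappa}}{R}.
\end{equation}
The first inequality shows that $e^{\phi(w)}$ decays faster than any power of $|w|$ in each strip $3\le\Re w\le a$.

For $\zeta\in\CC$, define
\[
H_0(\zeta)=\frac1{2\pi i}\int_{a-i\infty}^{a+i\infty}\frac{e^{\phi(w)}}{w-\zeta}\,dw,\qquad a>\max\{3,\Re\zeta\}.
\]
By Cauchy's theorem, the integral does not depend on $a$, so $H_0$ is entire. Taking $a=5$ shows that $H_0$ is bounded on $\{\Re\zeta\le4\}$. For $\Re\zeta>4$, moving the line of integration to $\Re w=3$ gives $H_0(\zeta)=e^{\phi(\zeta)}+O(1)$. In particular, $H_0$ is unbounded on the positive real axis, so it is not constant.

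Let $H(z)=H_0(-iz)$, and note that $\Re(-iz)=\Im z$. Since $1+\kappa<\gamma$, \eqref{eq:phi} gives $|H(z)|\le Ce^{c_1\Psi(z)/4}$ on $\CC$. Let $k\ge1$ be the order of the zero of $H-H(0)$ at the origin, and put $H_1(z)=(H(z)-H(0))/z^k$. Then $H_1$ is entire, $H_1(0)\neq0$, and $|H_1(z)|\le C(1+|z|)^{-1}e^{c_1\Psi(z)/4}$. Since $\Psi(\bar z)=\Psi(z)$, the function
\[
r(z)=z\,\big\{H_1(z)\,\overline{H_1(\bar z)}\big\}^2
\]
has all of the required properties, with $r'(0)=|H_1(0)|^4$.
\end{proof}

\end{document}
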